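# Checked Chow-Liu: The Price of Robustness to Noise in Learning Ising Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When each node of an Ising tree is observed through an unknown amount of bit-flip noise, the Chow-Liu algorithm can fail, and robust algorithms such as SGA (Tandon et al., 2021) are used instead. In experiments, these algorithms are less accurate than Chow-Liu when the samples happen to be clean. We determine exactly when such a loss is unavoidable. First, every estimator that is consistent under noise has error exponent at most $G(P)$ at a clean model $P$, where $G(P)$ is an explicit optimization over three nodes. Second, a single estimator, Checked Chow-Liu (CCL), attains the smaller of $G(P)$ and the Chow-Liu exponent at every clean model. Robustness costs nothing for chains, or when all edge correlations equal the known bound $\rho_{\max}$. In the worst case it squares the exponent, from order $\rho_{\min}^2(1-\rho_{\max})$ to order $\rho_{\min}^4(1-\rho_{\max})^2$. Finally, we find the number of clean samples needed to certify a tree against noise, up to universal constants.

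## 1. Introduction

A fusion center that learns a dependence tree from a sensor network may not know whether any sensor is faulty. If none is, the algorithm of Chow and Liu (1968) returns the maximum likelihood tree. If the sensors have unequal noise levels, that algorithm can converge to the wrong tree. Katiyar et al. (2020) showed that the tree can still be recovered up to an equivalence class. Tandon et al. (2021) improved their method by Symmetrized Geometric Averaging (SGA).

The simulations of Tandon et al. (2021) leave the fusion center with a choice. On noisy samples SGA succeeds while Chow-Liu fails. On clean samples Chow-Liu is clearly the more accurate. This suggests a question that we have not found in the literature: *must an estimator that guards against noise be worse than Chow-Liu when there is no noise?*

- Firstly, we prove an impossibility result (Theorem 1). A leaf whose neighbor has degree at least three may be a noisy internal node in disguise. The cost of excluding this is a three-node divergence $G(P)$, which bounds the exponent of every robust estimator.

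- Secondly, we show that this is the only obstruction (Theorem 2). CCL computes the Chow-Liu tree, tests it on triples of nodes, and calls a robust algorithm if a test fails. It matches Chow-Liu wherever any robust estimator can, and it has the optimal exponent at every other clean model.

- Finally, we evaluate the price. We identify trees on which it is zero (Corollary 1), compute the optimal worst-case exponent (Theorem 3), and prove matching finite-sample bounds (Theorem 4). On homogeneous stars, the exponent of CCL exceeds that of SGA by an unbounded factor.

### 1.1 Related Work

Tan et al. (2011) derived the error exponent of Chow-Liu, and Tandon et al. (2020) gave it in closed form for homogeneous Ising trees. Bresler and Karzand (2020) bounded the noiseless sample complexity. Nikolakakis et al. (2019) and Casanellas et al. (2021) gave conditions on the noise under which Chow-Liu remains consistent. Katiyar et al. (2021) studied larger alphabets. Boix-Adserà et al. (2021) modified Chow-Liu to tolerate misspecification, with prediction as the goal. The closest work to ours is Tandon et al. (2021), which computes the exponents of two particular robust tests on four nodes.

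We borrow several ideas. Choi et al. (2011) showed that the Chow-Liu tree of a latent tree model is a contraction of the latent tree, and repaired it locally. Step 1 of our Lemma 2 is a local version of their observation. Viewing noisy nodes as leaves of a latent tree follows Casanellas et al. (2021). Tests that may abstain appear in Anandkumar et al. (2011). Our converse uses the change of measure of Bahadur (1960).

## 2. Preliminaries and Problem Statement

Logarithms are natural and $D$ is the KL-divergence. The Hellinger distance is $h(R,R')=\|\sqrt R-\sqrt{R'}\|_2$. Recall that $h^2\le D\le\chi^2$. All proofs not given in the text are in the appendices.

### 2.1 System Model

Let $\mathrm T$ be a tree on $d\ge4$ nodes, and let $X\in\{\pm1\}^d$ be a zero-field Ising model on it. That is, $X_1$ is uniform, and $X_1$ and the edge products $X_iX_j$ are independent. We observe $Y_i=X_iN_i$, where the signs $N_i$ are independent of each other and of $X$.

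Fix $\rho_{\max}\in(0,1]$ and $q_{\max}\in[0,1/2]$. The class $\mathcal M$ consists of the models with these properties.

- **P1.** On each edge, $\rho_{ij}=\mathbb E[X_iX_j]$ satisfies $0<|\rho_{ij}|<1$ and $|\rho_{ij}|\le\rho_{\max}$.
- **P2.** At each node, $q_i=\Pr(N_i=-1)$ satisfies $q_i<1/2$ and $q_i\le q_{\max}$.

The values $\rho_{\max}=1$ and $q_{\max}=1/2$ mean that no bound is known. The subclass $\mathcal M(\rho_{\min})$ also requires $|\rho_{ij}|\ge\rho_{\min}$ on edges. A model is *clean* if every $q_i$ is zero. We abbreviate
$$a=\rho_{\min},\qquad b=\rho_{\max},\qquad \theta=1-2q_{\max},$$
and denote a model by the law of $Y$.

For a law $R$ on $\{\pm1\}^d$, put $\rho^R_{ij}=\mathbb E_R[Y_iY_j]$. Let $R^{ijk}$ be the law of $(Y_iY_j,Y_iY_k)$. Then $R^{ijk}=\langle\rho^R_{ij},\rho^R_{ik},\rho^R_{jk}\rangle$, where
$$\langle x,y,z\rangle(\sigma,\omega)=\tfrac14(1+x\sigma+y\omega+z\sigma\omega),\qquad \sigma,\omega\in\{\pm1\}.$$
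A direct calculation gives
$$\chi^2\big(\langle x,y,xy+\kappa\rangle\,\big\|\,\langle x,y,xy\rangle\big)=\frac{\kappa^2}{(1-x^2)(1-y^2)}.\tag{1}$$

### 2.2 Equivalent Tree Structures

An edge is *inner* if neither endpoint is a leaf. Deleting an inner edge partitions the nodes into two connected sets, each of size at least two. We call this partition a *split*, and write $\Sigma(\mathrm T)$ for the set of splits.

Deleting all inner edges leaves the *clusters*. Each consists of a non-leaf *center* and its leaves. Two clusters are *adjacent* if an edge joins their centers. The equivalence class $[\mathrm T]$ of Katiyar et al. (2020) consists of the trees obtained by choosing any node of each cluster as its center.

**Lemma 1** (cf. Casanellas et al., 2021). *We have $\mathrm T'\in[\mathrm T]$ if and only if $\Sigma(\mathrm T')=\Sigma(\mathrm T)$.*

*Proof.* Changing centers preserves the splits. Conversely, two nodes share a cluster exactly when no split separates them, and two clusters are adjacent exactly when one split separates them. So the splits determine the tree up to the choice of centers. ∎

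### 2.3 Problem Statement

An estimator $\Psi$ maps $n$ independent samples of $Y$ to a tree, and it errs if that tree is outside $[\mathrm T]$. We call $\Psi$ *robust* if its error probability tends to zero at every model in $\mathcal M$. Its error exponent at $P$ is
$$E(\Psi,P)=\liminf_{n\to\infty}-\frac1n\log P^n\big(\Psi\notin[\mathrm T]\big).$$

An *MST of $R$* is a maximum spanning tree for the weights $|\rho^R_{ij}|$. The Chow-Liu estimator $\Psi_{\rm CL}$ for zero-field models returns an MST of the empirical law $\hat P$, with ties broken in any way.

We ask two questions.

(a) At which clean models can a robust estimator match $\Psi_{\rm CL}$, and what is the best exponent at the others?

(b) How many clean samples are needed by a learner that may abstain, but must be unlikely to give a wrong tree under noise?

Sections 3–5 answer (a), and Section 6 answers (b).

## 3. Impossibility Result

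Define the compact set of *relay laws*
$$\mathcal F=\big\{\langle rs,\,rt,\,st\rangle:\ |r|\le b,\ \ \theta\le s\le1,\ \ |t|\le b\big\}.$$
Suppose that $\ell$ is an interior node of the path from $c$ to $j$ in a model $Q\in\mathcal M$. Since correlations multiply along paths, $Q^{c\ell j}\in\mathcal F$, with $s=1-2q_\ell$.

Call $(c,\ell,j)$ an *exposed triple* of $\mathrm T$ if $c$ has degree at least three, $\ell$ is a leaf adjacent to $c$, and $j$ is another neighbor of $c$. For a clean model $P$ on $\mathrm T$, define
$$g(x,y)=\min_{F\in\mathcal F}D\big(F\,\|\,\langle x,y,xy\rangle\big),\qquad
G(P)=\min_{(c,\ell,j)\text{ exposed}}g(\rho_{c\ell},\rho_{cj}).$$
Set $G(P)=\infty$ if there is no exposed triple.

**Theorem 1 (Limit on Robust Estimators).** *For every robust $\Psi$ and every clean $P\in\mathcal M$, we have $E(\Psi,P)\le G(P)$.*

The proof moves $j$ from $c$ to $\ell$ and makes $\ell$ noisy, so one corrupted sensor is enough. Tandon et al. (2021) use the same move for their sample lower bound, but place the noise on the moved node. Noise on the relay $\ell$ allows the two models to have identical correlations on every edge of $\mathrm T$.

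For example, take a star whose edge correlations are all $0.3$, with $\rho_{\max}=0.8$ and $q_{\max}=1/2$. Choosing $r=0.8$ and $s=t=0.375$ in (1) gives $G(P)<0.0031$. The Chow-Liu exponent exceeds $0.016$, by Lemma 4 in Appendix C. Every robust estimator therefore loses a factor of more than five.

## 4. Checked Chow-Liu (CCL)

Let $\mathcal X$ be the set of laws $\langle x,y,z\rangle$ with $|z|\ge|x|$. Thus $R^{uiv}\in\mathcal X$ means that $i$ is at least as strongly correlated with $v$ as with $u$.

> **Algorithm 1: CCL**
>
> **Input:** the empirical law $\hat P$, a radius $\eta>0$, and a robust estimator $\Psi_0$.
>
> Compute the Chow-Liu tree $\hat{\mathrm T}$.
>
> **Check A.** For every path $i-u-v$ in $\hat{\mathrm T}$ with $v$ not a leaf, require $h(\hat P^{uiv},\mathcal X)>\eta$.
>
> **Check B.** For every cluster $C$ of $\hat{\mathrm T}$ whose center has degree at least three, require some $c\in C$ with the following property. For every $\ell\in C\setminus\{c\}$, and every set $B$ that is either one node of $C\setminus\{c,\ell\}$ or a cluster adjacent to $C$, some $j\in B$ has $h(\hat P^{c\ell j},\mathcal F)>\eta$.
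>
> **Output:** $\hat{\mathrm T}$ if both checks pass, and the output of $\Psi_0$ otherwise.

Check A excludes false splits, and Check B excludes missing splits. The quantifiers in Check B make it independent of the centers that Chow-Liu happens to choose. Both checks use only pairwise correlations, and together they involve $O(d^3)$ optimizations of fixed size.

A robust $\Psi_0$ always exists. For four nodes and a pairing $12|34$, the SGA statistic is
$$\frac{\sqrt{|\hat\rho_{13}\hat\rho_{24}\hat\rho_{14}\hat\rho_{23}|}}{|\hat\rho_{12}\hat\rho_{34}|}.$$
Its population value is below $1$ exactly when an edge separates $\{1,2\}$ from $\{3,4\}$, and its fluctuations have order $n^{-1/2}$. Comparing it with $1-n^{-1/4}$ therefore classifies all pairings correctly with probability tending to one. These answers determine $\Sigma(\mathrm T)$.

**Theorem 2 (Matching Sufficiency Result).**

*(i) For every model in $\mathcal M$ and all $n$ and $\eta$, the probability that $\hat{\mathrm T}$ passes both checks and lies outside $[\mathrm T]$ is at most $2d^3e^{-n\eta^2/4}$.*

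*(ii) With $\eta=n^{-1/4}$, the estimator $\Psi_{\rm CCL}$ is robust, and at every clean $P\in\mathcal M$,*
$$E(\Psi_{\rm CCL},P)\ \ge\ \min\{E(\Psi_{\rm CL},P),\,G(P)\}.\tag{2}$$

Theorems 1 and 2 answer (a). A robust estimator can match Chow-Liu at $P$ **if and only if** $G(P)\ge E(\Psi_{\rm CL},P)$. Otherwise the best robust exponent at $P$ is exactly $G(P)$. One estimator achieves this at all clean models simultaneously.

The radius may also be held fixed. By (i), CCL then adds only an exponentially small term to the error probability of $\Psi_0$ under noise. The proof of (ii) shows that the resulting loss in (2) vanishes as $\eta\to0$.

## 5. Error Exponent Analyses

For $0<a\le b<1$, define
$$K(a,b)=-\log\Big(1-\tfrac{1-b}{2}\big(1-\sqrt{1-a^2}\big)\Big).$$
It satisfies $\tfrac14a^2(1-b)\le K(a,b)\le a^2(1-b)$. For $a=b$, it is the Chow-Liu exponent for exact recovery found by Tandon et al. (2020).

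### 5.1 When robustness is free

**Corollary 1.** *Let $P\in\mathcal M$ be clean. For every $q_{\max}$, we have $E(\Psi_{\rm CCL},P)\ge E(\Psi_{\rm CL},P)$ in each of these cases:*

*(i) the neighbor of every leaf has degree two, as in a chain;*

*(ii) every edge has $|\rho_{ij}|=\rho_{\max}$.*

The Ising experiments of Tandon et al. (2021) use homogeneous trees. For such trees with $\rho_{\max}$ known exactly, robustness requires no loss of exponent.

SGA itself can lose a great deal. Consider a clean four-node star with center $3$ and all edge correlations equal to $\rho=\rho_{\max}$. Proposition 3(b) of that paper expresses the SGA exponent as the minimum of $D(R\|P)$ over laws $R$ whose statistic for $12|34$ is at most $\alpha=(1+\rho^2)/2$. Replacing $P^{312}$ by $\langle\rho,\rho,\rho^2/\alpha\rangle$ gives such a law. By (1), Corollary 1 and Lemma 4,
$$E(\Psi_{\rm SGA},P)\le\frac{\rho^4}{(1+\rho^2)^2},\qquad E(\Psi_{\rm CCL},P)\ge\frac{\rho^2(1-\rho)}4.$$
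The ratio of the two exponents is unbounded as $\rho\to0$.

That paper also asks for algorithms that do not use $\rho_{\max}$. On clean samples there is a dichotomy.

**Corollary 2.** *Let $\rho_{\max}=1$ and $q_{\max}=1/2$, and let $P\in\mathcal M$ be clean. If the neighbor of every leaf has degree two, then CCL attains the Chow-Liu exponent. Otherwise, every robust estimator has exponent zero at $P$.*

### 5.2 The worst case

Let $E^\star$ be the supremum, over robust $\Psi$, of the infimum of $E(\Psi,P)$ over clean $P\in\mathcal M(a)$. Put $\gamma=\max\{\theta,a/b\}$ and
$$\Lambda_1=a^2(1-b),\qquad \Lambda_2=\frac{a^2\gamma^2(1-b)^2}{b^2(1-a)(1-b\gamma)},\qquad\Lambda=\min\{\Lambda_1,\Lambda_2\}.$$

**Theorem 3 (Optimal Worst-Case Exponent).** *For all $d\ge4$, $0<a\le b<1$ and $q_{\max}\in[0,1/2]$,*
$$E^\star=\min\Big\{K(a,b),\ \inf_{a\le x,y\le b}g(x,y)\Big\},\qquad \frac{\Lambda}{2600}\le E^\star\le4\Lambda.$$
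*The bound $4\Lambda$ also holds for estimators that know $a$ and are consistent only on $\mathcal M(a)$.*

When $q_{\max}=0$ we have $\Lambda=\Lambda_1$. The price of robustness is therefore a factor of order $\Lambda_1/\Lambda$. For $\rho_{\min}\le1/2\le\rho_{\max}$, it takes the following form.

| Noise to be guarded against | Order of the price |
|---|---|
| $1-2q_{\max}\ge\rho_{\min}/\rho_{\max}$ | $\dfrac1{(1-2q_{\max})^2}\Big(1+\dfrac{q_{\max}}{1-\rho_{\max}}\Big)$ |
| $1-2q_{\max}\le\rho_{\min}/\rho_{\max}$ | $\dfrac1{\rho_{\min}^2(1-\rho_{\max})}$ |

In the second row $E^\star$ has order $K(a,b)^2$, so robustness squares the exponent. Guarding against still heavier noise does not change this order.

## 6. Sample Complexity of Certified Recovery

Consider a learner that either outputs a tree or abstains.

- It is *$\tau$-sound* if, at every model in $\mathcal M$, it outputs a tree outside $[\mathrm T]$ with probability at most $\tau$.
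- It is *$\tau$-complete* if, at every clean model in $\mathcal M(a)$, it outputs a member of $[\mathrm T]$ with probability at least $1-\tau$.

Let $n^\star$ be the least sample size at which some learner is both.

**Theorem 4 (Necessary and Sufficient Samples).** *For all $d\ge4$, $0<a\le b<1$, $q_{\max}\in[0,1/2]$ and $0<\tau\le1/16$,*
$$\frac1{4\Lambda}\log\frac d{32\tau}\ \le\ n^\star\ \le\ \Big\lceil\frac{5\cdot10^4}{\Lambda}\log\frac{3d^3}\tau\Big\rceil.$$
*Thus $n^\star=\Theta(\Lambda^{-1}\log(d/\tau))$ with universal constants. The lower bound holds even if soundness is required only on models in $\mathcal M(a)$ with at most one noisy node.*

The upper bound is attained by Algorithm 1 with $\eta^2=\frac4n\log(3d^3/\tau)$, abstaining when a check fails. This learner does not use $\rho_{\min}$, and it is sound at every sample size. We have not optimized the constants.

## 7. Discussion and Future Work

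The unavoidable loss on clean samples comes entirely from leaves that could be noisy relays. Two questions remain. First, we have required only consistency under noise, and the full tradeoff between clean and noisy exponents is unknown. Second, our exact converse uses the independence of edge products in the zero-field Ising model. Gaussian trees and larger alphabets will need another construction.

## Appendix A. Proof of Theorem 1

A clean model $P$ has full support. For any law $R$ and events $A_n$, data processing gives
$$nD(R\|P)\ge R^n(A_n)\log\frac1{P^n(A_n)}-\log2.$$
Hence
$$R^n(A_n)\to1\quad\Longrightarrow\quad\limsup_n-\frac1n\log P^n(A_n)\le D(R\|P).\tag{3}$$

Fix an exposed triple $(c,\ell,j)$. Take parameters $(r,s,t)$ as in the definition of $\mathcal F$, with $0<|r|,|t|<1$ and $s>0$. Such parameters are dense.

Define the *rerouted model* $Q\in\mathcal M$ as follows. Its tree $\mathrm T'$ replaces the edge $cj$ by $\ell j$. The edges $c\ell$ and $\ell j$ have correlations $r$ and $t$, and the other edges are unchanged. The only noise is $q_\ell=(1-s)/2$. Neither $c$ nor $\ell$ is a leaf of $\mathrm T'$, so they lie in different clusters. Thus $\mathrm T'\notin[\mathrm T]$.

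Encode $Y$ bijectively by $Y_c$, the pair $(Y_cY_\ell,Y_cY_j)$, and the products over the remaining edges of $\mathrm T$. None of those remaining edges contains the leaf $\ell$. These components are therefore independent under both $P$ and $Q$, and only the law of the pair differs. Consequently,
$$D(Q\|P)=D\big(\langle rs,rt,st\rangle\,\big\|\,\langle\rho_{c\ell},\rho_{cj},\rho_{c\ell}\rho_{cj}\rangle\big).\tag{4}$$

If $\Psi$ is robust, then $Q^n(\Psi\in[\mathrm T'])\to1$, and this event is an error under $P$. By (3), $E(\Psi,P)\le D(Q\|P)$. Take the infimum over the parameters and the triple, using the continuity of (4). ∎

## Appendix B. Proof of Theorem 2

### B.1 Part (i)

Call the sample *$\eta$-typical for $Q$* if $h(\hat P^{ijk},Q^{ijk})\le\eta$ for all triples. This distance does not depend on the order of the triple.

If it exceeds $\eta$, one of the four cells has $(\sqrt{\hat p}-\sqrt p)^2>\eta^2/4$. By the Chernoff bound and $D\ge h^2$, this has probability at most $2e^{-n\eta^2/4}$ for each cell. So
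$$Q^n(\text{not }\eta\text{-typical})\le8\tbinom d3e^{-n\eta^2/4}\le2d^3e^{-n\eta^2/4}.\tag{5}$$
Part (i) follows from (5) and the next lemma.

**Lemma 2.** *Let $Q\in\mathcal M$ have tree $\mathrm T$. If the sample is $\eta$-typical for $Q$ and $\hat{\mathrm T}$ passes both checks, then $\hat{\mathrm T}\in[\mathrm T]$.*

*Proof.* **Step 1: $\Sigma(\hat{\mathrm T})\subseteq\Sigma(\mathrm T)$.** Turn $\mathrm T$ into a continuous metric tree with edge lengths $-\log|\rho_{ij}|$. At each node $i$, attach a segment of length $-\log(1-2q_i)\ge0$ ending at a point $p_i$. For $i\ne j$, the distance from $p_i$ to $p_j$ is then $-\log|\rho^Q_{ij}|>0$.

Let $H_{uv}$ be the set of points strictly closer to $p_u$ than to $p_v$. It is the component containing $p_u$ after the midpoint $o_{uv}$ of $p_u$ and $p_v$ is removed. By typicality and Check A,
$$p_i\in H_{uv}\quad\text{for every path }i-u-v\text{ of }\hat{\mathrm T}\text{ with }v\text{ not a leaf}.\tag{6}$$

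We claim that, for each edge $uv$ of $\hat{\mathrm T}$ with $v$ not a leaf, every node $w$ on the side of $u$ has $p_w\in H_{uv}$. We induct on the size of that side. Clearly $p_u\in H_{uv}$.

Let $i\ne v$ be a neighbor of $u$. Then $p_i\in H_{uv}$ by (6), which suffices if $i$ is a leaf. Otherwise, (6) applied to $v-u-i$ gives $p_v\in H_{ui}$. The connected set $H_{ui}$ contains $p_u$ and $p_v$, so it contains $o_{uv}$. Hence $H_{iu}$, which is disjoint from $H_{ui}$, avoids $o_{uv}$. As $H_{iu}$ is connected and contains $p_i\in H_{uv}$, it lies inside $H_{uv}$. The induction hypothesis for the edge $iu$ now proves the claim.

Let $uv$ be an inner edge of $\hat{\mathrm T}$ with split $A|A'$, where $u\in A$. By the claim, $H_{uv}$ contains the $\mathrm T$-path between any two nodes of $A$. Likewise, $H_{vu}$ contains the $\mathrm T$-path between any two nodes of $A'$. These two regions are disjoint and $|A|,|A'|\ge2$. So both $A$ and $A'$ are connected in $\mathrm T$, and $A|A'\in\Sigma(\mathrm T)$.

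**Step 2: no split is missing.** Call an inner edge of $\mathrm T$ *shared* if its split lies in $\Sigma(\hat{\mathrm T})$. By Step 1 and the proof of Lemma 1, the clusters of $\hat{\mathrm T}$ are the components of $\mathrm T$ after the shared edges are deleted. Two of them are adjacent exactly when a shared edge joins them.

Suppose that an inner edge $e$ of $\mathrm T$ is not shared. It lies within a cluster $C$ of $\hat{\mathrm T}$. Each endpoint of $e$ has another neighbor in $\mathrm T$, which lies either in $C$ or in an adjacent cluster. The two neighbors cannot lie in the same adjacent cluster, since $\mathrm T$ has no cycle. If $k$ clusters are adjacent to $C$, it follows that $|C|+k\ge4$. The center of $C$ in $\hat{\mathrm T}$ thus has degree $|C|-1+k\ge3$, and Check B applies to $C$.

Take any $c\in C$. Let $\ell$ be the endpoint of $e$ farther from $c$ in $\mathrm T$, and let $j_0$ be a $\mathrm T$-neighbor of $\ell$ outside $e$. Put $B=\{j_0\}$ if $j_0\in C$. Otherwise let $B$ be the cluster of $\hat{\mathrm T}$ containing $j_0$.

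For every $j\in B$, the node $\ell$ is interior to the $\mathrm T$-path from $c$ to $j$. Hence $Q^{c\ell j}\in\mathcal F$, and typicality gives $h(\hat P^{c\ell j},\mathcal F)\le\eta$. Since $c$ was arbitrary, Check B fails, a contradiction. Lemma 1 completes the proof. ∎

### B.2 Part (ii)

Robustness follows from (i), because $\Psi_0$ is robust and $n\eta^2\to\infty$. Now fix a clean $P$ on $\mathrm T$. Let $\mathcal E$ be the closed set of laws that have some MST outside $[\mathrm T]$.

**Lemma 3.** *For every $R\in\mathcal E$, we have $E(\Psi_{\rm CL},P)\le D(R\|P)$.*

*Proof.* Let $\mathrm T'\notin[\mathrm T]$ be an MST of $R$. Let $P'$ be an Ising law on $\mathrm T'$ with edge correlations $\pm1/2$, whose signs agree with those under $R$ wherever the latter are nonzero. Put $R_\epsilon=(1-\epsilon)R+\epsilon P'$.

An edge of $\mathrm T'$ has weight $(1-\epsilon)|\rho^R_{ij}|+\epsilon/2$ under $R_\epsilon$. Any other pair has weight at most $(1-\epsilon)|\rho^R_{ij}|+\epsilon/4$. So $\mathrm T'$ is the unique MST of $R_\epsilon$, and $R_\epsilon^n(\Psi_{\rm CL}=\mathrm T')\to1$. Apply (3) and let $\epsilon\to0$. ∎

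For $\eta\ge0$, let $\mathcal A_\eta$ be the set of laws $R$ that satisfy at least one of these conditions.

1. $R\in\mathcal E$.
2. Some MST $\mathrm S\in[\mathrm T]$ of $R$ has a path $i-u-v$, with $v$ not a leaf, such that $h(R^{uiv},\mathcal X)\le\eta$.
3. Some exposed triple of $\mathrm T$ has $h(R^{c\ell j},\mathcal F)\le\eta$.

If CCL errs, then $\hat P\in\mathcal A_\eta$. Indeed, either $\hat{\mathrm T}\notin[\mathrm T]$, which gives condition 1, or $\hat{\mathrm T}\in[\mathrm T]$ and a check fails. Failure of Check A gives condition 2.

Suppose instead that Check B fails at $C$. Then $C$ is also a cluster of $\mathrm T$, and its center $c$ in $\mathrm T$ has degree at least three. The failure supplies $\ell$ and $B$ for this particular $c$. The set $B$ contains a $\mathrm T$-neighbor $j$ of $c$, and $(c,\ell,j)$ is exposed. This gives condition 3.

The sets $\mathcal A_\eta$ are compact and decrease to $\mathcal A_0$ as $\eta\downarrow0$. The function $D(\cdot\|P)$ is continuous, so its minimum over $\mathcal A_\eta$ converges to its minimum over $\mathcal A_0$. Sanov's bound (Cover and Thomas, 2006, Ch. 11) states that
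$$P^n(\hat P\in\mathcal A_\eta)\le(n+1)^{2^d}\exp\Big(-n\min_{R\in\mathcal A_\eta}D(R\|P)\Big).$$
It therefore yields $E(\Psi_{\rm CCL},P)\ge\min_{R\in\mathcal A_0}D(R\|P)$.

At $\eta=0$, condition 2 implies condition 1. Replacing the edge $iu$ of $\mathrm S$ by $iv$ does not lower the weight, so it gives another MST. The edge $uv$ is inner in $\mathrm S$, and its split places $i$ and $u$ opposite $v$. In the new tree the path from $i$ to $u$ passes through $v$, so that split is lost.

Under condition 1, Lemma 3 gives $D(R\|P)\ge E(\Psi_{\rm CL},P)$. Under condition 3, data processing gives $D(R\|P)\ge G(P)$. This proves (2). ∎

## Appendix C. Three-Node Estimates

Let $0<a\le b<1$ and $K=K(a,b)$. The sets $\mathcal X$ and $\mathcal F$ are invariant under a sign change of either coordinate. In particular, $g$ is even in each argument.

**Lemma 4.** *Let $P_0=\langle x,y,xy\rangle$ with $a\le|x|<1$ and $|y|\le b$. Every $R\in\mathcal X$ satisfies*
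$$D(R\|P_0)\ge K,\qquad h^2(R,P_0)\ge\Lambda_1/8.$$
*Moreover, if $P$ is clean and its edge correlations have magnitudes in $[a,b]$, then $P^n(\hat{\mathrm T}\ne\mathrm T)\le d^3e^{-nK}$.*

*Proof.* Assume $x>0$, and denote the two coordinates by $(U,V)$. For $\omega=\pm1$, put $Z_\omega=U\,\mathbf 1\{V=\omega\}$. Then
$$\min_{\lambda\ge0}\mathbb E_{P_0}e^{-\lambda Z_\omega}=1-\frac{1+\omega y}2\big(1-\sqrt{1-x^2}\big)\le e^{-K}.\tag{7}$$

If $R=\langle x',y',z'\rangle\in\mathcal X$, then $\mathbb E_RZ_\omega=(x'+\omega z')/2\le0$ for some $\omega$. The variational inequality
$$D(R\|P_0)\ge-\lambda\,\mathbb E_RZ_\omega-\log\mathbb E_{P_0}e^{-\lambda Z_\omega}$$
gives the first bound. For the same $\omega$ we have $R(+,\omega)\le R(-,\omega)$. Hence
$$h^2(R,P_0)\ge\tfrac12\Big(\sqrt{P_0(+,\omega)}-\sqrt{P_0(-,\omega)}\Big)^2=\frac{1+\omega y}4\big(1-\sqrt{1-x^2}\big)\ge\frac{\Lambda_1}8.$$

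If $\hat{\mathrm T}\ne\mathrm T$, choose an edge $uv$ of $\mathrm T$ that is not in $\hat{\mathrm T}$. The $\hat{\mathrm T}$-path from $u$ to $v$ has an edge $ij$ whose endpoints are separated by $uv$ in $\mathrm T$. Maximality gives $|\hat\rho_{ij}|\ge|\hat\rho_{uv}|$.

For fixed such $uv$ and $ij$, the variables $U=Y_uY_v$ and $V=UY_iY_j$ are independent, with $|\mathbb EU|\ge a$ and $|\mathbb EV|\le b$. The last inequality of the previous paragraph says that their empirical law lies in $\mathcal X$. By (7) and the Chernoff bound, this has probability at most $2e^{-nK}$. There are at most $d^3/2$ choices of the two pairs. ∎

**Lemma 5.** *Let $P_0=\langle x,y,xy\rangle$ with $a\le|x|,|y|\le b$. Every $F\in\mathcal F$ satisfies $h^2(F,P_0)\ge\Lambda/2600$.*

*Proof.* Assume $x,y>0$. Write $F=\langle rs,rt,st\rangle$ and $h=h(F,P_0)$. We may suppose that $h^2\le\Lambda_1/100$.

Let $\xi=rs$ and $\xi'=rt$ be the marginal means of $F$. Hellinger distance contracts under marginalization, so
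$$\big|\sqrt{1-\xi}-\sqrt{1-x}\big|\le\sqrt2\,h\le\tfrac{\sqrt2}{10}\,a\sqrt{1-x}.$$
This implies $|\xi-x|\le a(1-x)/3$. The same argument applies to $\xi'$ and $y$. Thus
$$\xi,\ \xi'\ge\tfrac23a,\qquad 1-\xi,\ 1-\xi'\le\tfrac43(1-a).\tag{8}$$
In particular, $r,s,t>0$.

Let $F_0$ be the product of the marginals of $F$. Changing one marginal at a time gives $h(P_0,F_0)\le2h$, and so $h(F,F_0)\le3h$. Put
$$\pi=(1-\xi)(1-\xi'),\qquad\kappa=st(1-r^2).$$
The cell $(-,-)$ has mass $\pi/4$ under $F_0$ and $(\pi+\kappa)/4$ under $F$. Therefore
$$9h^2\ge\tfrac14\big(\sqrt{\pi+\kappa}-\sqrt\pi\big)^2\ge\frac{\kappa^2}{16(\pi+\kappa)}\ge\frac1{32}\min\Big\{\kappa,\frac{\kappa^2}\pi\Big\}.\tag{9}$$

By (8), $\kappa\ge\xi\xi'(1-b)\ge\frac49\Lambda_1$. Also,
$$\frac{\kappa^2}\pi\ge\frac{t^2}{1-\xi'}\cdot\frac{s^2(1-r)^2}{1-rs}.$$
Since $t=\xi'/r\ge2a/(3b)$, the first factor is at least $a^2/(3b^2(1-a))$.

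The second factor is at least $\gamma^2(1-b)^2/(3(1-b\gamma))$. If $\gamma=a/b$, this follows from (8) in the same way. If $\gamma=\theta$, it follows because the factor increases in $s\ge\theta$ and decreases in $r\le b$.

Hence $\kappa^2/\pi\ge\Lambda_2/9$, and (9) gives $h^2\ge\Lambda/2592$. ∎

## Appendix D. Proofs of Corollaries 1 and 2

**Corollary 1.** If there is no exposed triple, then $G(P)=\infty$ and Theorem 2 applies. This covers (i).

For (ii), change the signs of nodes so that every edge has correlation $\rho=b$. Suppose that an exposed triple $(c,\ell,j)$ exists. Put $K=K(\rho,\rho)$, $p=(1-\rho)/2$ and $P_0=\langle\rho,\rho,\rho^2\rangle$. We show that $E(\Psi_{\rm CL},P)\le K\le g(\rho,\rho)$.

For the first inequality, use the encoding of Appendix A. Obtain $R$ from $P$ by replacing $P^{c\ell j}$ with the law whose masses on $(++),(+-),(-+),(--)$ are proportional to
$$(1-p)^2,\quad p(1-p),\quad p^{3/2}(1-p)^{1/2},\quad p^{3/2}(1-p)^{1/2}.$$
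These four numbers sum to $e^{-K}$, and direct substitution gives $D(R\|P)=K$.

We also have $0<\rho^R_{\ell j}=\rho^R_{cj}\le\rho^R_{c\ell}$. The other edge products remain independent, so each pair has weight at most that of every edge on its $\mathrm T$-path. Thus $\mathrm T$ is an MST of $R$. So is the tree obtained by replacing $cj$ with $\ell j$, which is outside $[\mathrm T]$. Lemma 3 gives $E(\Psi_{\rm CL},P)\le K$.

For the second inequality, let $F=\langle rs,rt,st\rangle\in\mathcal F$. Replacing $r,t$ by $|r|,|t|$ preserves the entropy of $F$ and does not lower either mean. It therefore does not increase $D(F\|P_0)$, and we may assume $r,t\ge0$.

If $t\ge r$ or $s\ge r$, then $F$ lies in $\mathcal X$, possibly after exchanging coordinates. Lemma 4 then gives $D(F\|P_0)\ge K$. Otherwise,
$$F(-,-)=\tfrac14\big[1-r^2+(r-s)(r-t)\big]\ge p(1-p)>p^2=P_0(-,-).$$
Write $p(1-p)=\sin^2\phi$ and $p^2=\sin^2\psi$, with $0<\psi<\phi<\pi/2$. Bernoulli laws with these two parameters have Bhattacharyya coefficient $\cos(\phi-\psi)$. Data processing, Jensen's inequality and $\sin(\phi-\psi)\ge\sin\phi-\sin\psi$ give
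$$D(F\|P_0)\ge-\log\cos^2(\phi-\psi)\ge-\log\big(1-(\sin\phi-\sin\psi)^2\big)=K.$$
The last step uses $(\sin\phi-\sin\psi)^2=p\big(1-\sqrt{1-\rho^2}\big)$. Theorem 2 now proves (ii). ∎

**Corollary 2.** The first assertion is Corollary 1(i). For the second, take $r=\operatorname{sign}(x)$, $s=|x|$ and $t=ry$. This shows that $\langle x,y,xy\rangle\in\mathcal F$ when $b=1$ and $\theta=0$. So $G(P)=0$ whenever an exposed triple exists, and Theorem 1 applies. ∎

## Appendix E. Proof of Theorem 3

Theorem 2 and Lemma 4 give $E^\star\ge\min\{K,\inf g\}$. Theorem 1, applied to stars with leaves of correlations $x$ and $y$, gives $E^\star\le\inf g$.

We use two instances of the rerouting in Appendix A. In both, $P$ is a clean star, and both $P$ and $Q$ belong to $\mathcal M(a)$.

**Construction I.** Take $\rho_{c\ell}=b$, $\rho_{cj}=a$ and $(r,s,t)=(b,1,a)$. Then $Q$ is also clean. The pair laws are $\langle b,a,ab\rangle$ and $\langle b,ab,a\rangle$. They differ by exchanging two cells, and their Bhattacharyya coefficient is $e^{-K}$.

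By this symmetry, their Chernoff information is $K$. No test has both error exponents above the Chernoff information (Cover and Thomas, 2006, Ch. 11). Hence every estimator has exponent at most $K$ at one of the two models. This proves the formula for $E^\star$.

**Construction II.** Suppose that $a\le b^2$. Take $\rho_{c\ell}=b\gamma$, $\rho_{cj}=a$ and $(r,s,t)=(b,\gamma,a/b)$. Both $b\gamma$ and $a/b$ lie in $[a,b]$, and $\theta\le\gamma\le1$. The two pair laws have equal marginals. By (1) with $\kappa=a\gamma(1-b^2)/b$,
$$D(Q\|P)\le\chi^2(Q\|P)=\Lambda_2\,\frac{(1+b)^2}{(1+b\gamma)(1+a)}\le4\Lambda_2.\tag{10}$$

If instead $a>b^2$, then $\gamma>b$ and $1-a\le2(1-b)$, which give $\Lambda_2\ge\Lambda_1/2$. So at least one of the following holds:
$$\text{(I)}\quad\Lambda_1\le2\Lambda;\qquad\qquad\text{(II)}\quad a\le b^2\ \text{ and }\ \Lambda=\Lambda_2.\tag{11}$$

In case (I), Construction I bounds the worst-case exponent by $K\le2\Lambda$. In case (II), (3) and (10) bound it by $4\Lambda$. Both arguments use only models in $\mathcal M(a)$.

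Finally, $K\ge\Lambda_1/4$, and Lemma 5 gives $\inf g\ge\Lambda/2600$. ∎

## Appendix F. Proof of Theorem 4

**Sufficiency.** Use Algorithm 1 with $\eta^2=\frac4n\log(3d^3/\tau)$, and abstain if a check fails. Theorem 2(i) gives soundness.

At the stated sample size, $(2\eta)^2\le\Lambda/3125$ and $K\ge\eta^2/4$. Let $P\in\mathcal M(a)$ be clean. By Lemma 4 and (5), with probability at least $1-\tau$ we have $\hat{\mathrm T}=\mathrm T$ and the sample is $\eta$-typical.

For each path $i-u-v$ in $\mathrm T$, Lemmas 4 and 5 place $P^{uiv}$ at distance more than $2\eta$ from both $\mathcal X$ and $\mathcal F$. On the above event, the empirical law is therefore at distance more than $\eta$ from both sets. Check A passes. Check B also passes, by taking $c$ to be the true center and $j$ to be its neighbor in $B$.

**Necessity.** Take a star with center $c$ and $m=\lfloor(d-1)/2\rfloor\ge d/4$ disjoint pairs of leaves $(\ell_k,j_k)$. Give any remaining leaf correlation $a$. We treat the two cases of (11).

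*Case (I).* Give every pair the parameters of Construction I, and reroute each pair independently with probability $1/2$. All $2^m$ resulting models are clean. The set $\{\ell_k,j_k\}$ is one side of a split exactly when pair $k$ is rerouted. A correct output therefore identifies all $m$ choices.

The observations of $(Y_cY_{\ell_k},Y_cY_{j_k})$ form $m$ independent binary testing problems, and the remaining data are ancillary. Each problem has Bhattacharyya coefficient $e^{-nK}$, and hence Bayes error at least $\frac14e^{-2nK}$. Completeness requires
$$1-\tau\le\big(1-\tfrac14e^{-2nK}\big)^m.$$
Since $-\log(1-\tau)\le2\tau$, this gives $e^{2nK}\ge m/(8\tau)\ge d/(32\tau)$. Now use $K\le2\Lambda$.

*Case (II).* Give every pair the parameters of Construction II, and let $P$ be the clean star. Let $Q_k$ reroute only pair $k$, so that it has at most one noisy node. Put $\bar Q=\frac1m\sum_kQ_k^n$.

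The likelihood ratios of the laws $Q_k^n$ are independent under $P^n$. By (10),
$$\chi^2(\bar Q\|P^n)=\frac{(1+\chi^2(Q_1\|P))^n-1}m\le\frac{e^{4n\Lambda}}m.$$
Let $A$ be the event that the learner does not output a star. Completeness gives $P^n(A)\le\tau$. No $Q_k$ has a star as its tree, so soundness gives $\bar Q(A)\ge1-\tau$. By Cauchy-Schwarz,
$$(1-2\tau)^2\le\big(\bar Q(A)-P^n(A)\big)^2\le\tau\,\chi^2(\bar Q\|P^n).$$
Therefore $e^{4n\Lambda}\ge m/(2\tau)\ge d/(8\tau)$.

In both cases, $n\ge\frac1{4\Lambda}\log\frac d{32\tau}$. ∎
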